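# SGD with memory: the exact acceleration for every memory size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary velocity vectors accelerate mini-batch SGD on quadratic problems with power-law spectrum $\lambda_k\asymp k^{-\nu}$, but it has not been known how much a given number of them can achieve. Yarotsky and Velikanov showed that a stable stationary algorithm with one such vector, relaxing at rate $\delta$, can have effective learning rate $\delta^{-(1-1/\nu)}$. They left larger memory sizes open. We solve the stationary problem, up to constants, for every memory size $M$, batch size and summable spectrum. We first prove that every memory-$M$ algorithm is dominated, at all eigenvalues at once, by a sum of $M$ ordinary momenta. For power-law spectra and fixed batch size, the largest stable effective learning rate is then of order $\delta^{1-\theta_M}$, where $\theta_M=2-1/\sum_{i=0}^M(\nu-1)^i$. Thus each additional vector strictly improves the exponent. No stable stationary memory-$M$ algorithm, even one tuned to the horizon, improves the loss $t^{-\zeta}$ of gradient descent beyond the exponent $\zeta\theta_M$. Finally, we prove that a power-law schedule attains this exponent throughout the signal-dominated phase. The case $M=1$ establishes the rate conjectured by Yarotsky and Velikanov for their AM1 schedule.

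## 1 Introduction

Linearized neural networks and kernel methods lead to infinite-dimensional least squares problems. The Hessian eigenvalues $\lambda_k$ and the target coefficients $c_k$ of such problems often obey power laws:

$$\lambda_k\asymp k^{-\nu},\qquad \sum_{k:\lambda_k\le\lambda}\lambda_kc_k^2\asymp\lambda^{\zeta}\quad(0<\lambda\le1),\qquad \nu>1,\ \zeta>0.\tag{1}$$

Gradient descent then has loss of order $t^{-\zeta}$. Momentum with a suitable schedule doubles this exponent (Brakhage, 1987), but that schedule is unstable under mini-batch noise.

Yarotsky and Velikanov (2024), cited below as [YV], studied this difficulty for general linear updates with $M$ auxiliary vectors. In the signal-dominated phase $\zeta<2-1/\nu$, a stable stationary algorithm of this kind eventually has loss proportional to $(\alpha_{\rm eff}t)^{-\zeta}$. Here $\alpha_{\rm eff}$ is its *effective learning rate*. Their Theorem 7 describes when $\alpha_{\rm eff}$ can grow with bounded noise for $M=1$. Under (1), a velocity that relaxes at rate $\delta$ permits $\alpha_{\rm eff}=\delta^{-(1-1/\nu)}$. They posed two problems: to prove that a schedule based on this result has loss $O(t^{-\zeta(2-1/\nu)})$, and to do better with larger $M$.

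Later work has addressed the two ends of the range of $M$. With one momentum vector, the factor $2-1/\nu$ was obtained in a continuous-time model by Ferbach et al. (2025), and for a horizon-tuned algorithm by Wan and Fang (2026). With infinite memory, the corner algorithms of Yarotsky (2025) approach the factor $\min(2,\nu,\frac{2}{\zeta+1/\nu})$. We know of no sharp result for $2\le M<\infty$; see Appendix A for further discussion. The main obstacle is the converse, which must cover all memory matrices, including those with complex or repeated eigenvalues.

Our answer is expressed through the numbers

$$\kappa_j=\sum_{i=0}^j(\nu-1)^i,\qquad \theta_M=2-\frac1{\kappa_M}.\tag{2}$$

The factors $\theta_1=2-\frac1\nu$, $\theta_2=2-\frac1{\nu^2-\nu+1},\dots$ increase strictly to $\min(2,\nu)$.

**Our contributions.**

1. **A universal family of algorithms.** The noise of any stationary memory-$M$ algorithm, as a function of the eigenvalue, is bounded below by a polygon with $M+1$ sides. A sum of $M$ momenta attains this bound up to a constant (Theorem 1). No assumption on the spectrum is involved.
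2. **The sharp stability limit.** We find the largest stable $\alpha_{\rm eff}$, up to constants, for all $M$, batch sizes and summable spectra (Theorem 2). This extends Theorem 7 of [YV] to every $M$, with both necessity and sufficiency.
3. **A strict hierarchy of loss exponents.** Among stable stationary memory-$M$ algorithms tuned to the horizon, with weight decay allowed, the best loss exponent is exactly $\zeta\theta_M$ for $\zeta<2$ (Theorem 3).
4. **Provably accelerated schedules.** A horizon-free power-law schedule multiplies the SGD exponent by $\theta_M$, in both convergent phases and at every batch size (Theorem 4). This answers both problems of [YV].

## 2 The setting

We minimize $L(\mathbf w)=\frac12\mathbb E_{\mathbf x\sim\rho}\langle\mathbf x,\mathbf w-\mathbf w_*\rangle^2$ in a Hilbert space. The Hessian $\mathbf H=\mathbb E[\mathbf x\otimes\mathbf x]$ has eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\dots>0$, and $c_k$ are the coordinates of $\mathbf w_*$ in its eigenbasis. We always assume $\sum_k\lambda_k<\infty$ and $\sum_k\lambda_kc_k^2<\infty$. The norm of $\mathbf w_*$ may be infinite.

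Each step uses $B$ fresh samples. We assume that for all $\mathbf C\succeq0$

$$\Sigma_\rho(\mathbf C):=\mathbb E[\langle\mathbf x,\mathbf{Cx}\rangle\,\mathbf x\otimes\mathbf x]-\mathbf{HCH}\preceq\tau\operatorname{Tr}(\mathbf{HC})\mathbf H.\tag{3}$$

Two statements also use the reverse bound, with some $\tau_->0$:

$$\Sigma_\rho(\mathbf C)\succeq\tau_-\operatorname{Tr}(\mathbf{HC})\mathbf H.\tag{4}$$

Theorem 7 of [YV] concerns the model with equality in (3). Gaussian data satisfy (3) and (4) with $\tau=2$ and $\tau_-=1$.

**Algorithms.** Let $M\ge1$. A stationary memory-$M$ algorithm starts from $\mathbf w_0=0$, $\mathbf u_0=0$ and iterates

$$\mathbf w_{t+1}=\mathbf w_t-\alpha\mathbf g_t+\mathbf b^T\mathbf u_t,\qquad \mathbf u_{t+1}=\mathbf c\,\mathbf g_t+D\mathbf u_t.\tag{5}$$

Here $\mathbf u_t$ is a column of $M$ vectors, $\alpha\in\mathbb R$, $\mathbf a,\mathbf b,\mathbf c\in\mathbb R^M$ and $D\in\mathbb R^{M\times M}$. The batch gradient $\mathbf g_t$ is evaluated at $\widetilde{\mathbf w}_t=\mathbf w_t+\mathbf a^T\mathbf u_t$. We write $L_t=\mathbb EL(\widetilde{\mathbf w}_t)$; Theorem 3 also treats other outputs.

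A matrix is *strictly stable* if its spectral radius is less than 1. The algorithm has *gap $\delta$* if $D$ is strictly stable and all its eigenvalues are at distance at least $\delta$ from 1. Its effective learning rate is then
$$\alpha_{\rm eff}=\alpha-\mathbf b^T(1-D)^{-1}\mathbf c.$$

In Theorem 3 we also allow *weight decay*, meaning that both right-hand sides of (5) are multiplied by some $\varrho\in(0,1]$. In the other theorems $\varrho=1$.

**Constants.** We write $f\lesssim g$ for $f\le C^Mg$, and $f\asymp g$ if also $g\lesssim f$. The constant $C$ is absolute in Theorem 1, in part 1 of Theorem 2 and in Appendix B. Elsewhere it may depend on $\tau,\nu,\zeta$ and the constants in (1). It never depends on the algorithm, $\delta$, $t$ or $B$.

## 3 Noise profiles of stationary algorithms

**Transfer functions.** Put
$$\mathbf e=\binom1{\mathbf a},\qquad \mathbf f=\varrho\binom{-\alpha}{\mathbf c},\qquad S_\lambda=\varrho\begin{pmatrix}1&\mathbf b^T\\0&D\end{pmatrix}+\lambda\mathbf f\mathbf e^T.$$
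Then $\widetilde{\mathbf w}_t=-\sum_{s<t}G_{t-s}\mathbf g_s$, where
$$G(z)=\sum_{n\ge1}G_nz^{-n}=-\mathbf e^T(z-S_0)^{-1}\mathbf f=\frac{Q(z)}{P(z)}.$$
Here $P(z)=\det(z-S_0)$ and $\deg Q\le M$. The rank-one perturbation formulas give

$$\chi(z):=\det(z-S_\lambda)=P+\lambda Q,\qquad T(z):=\frac{\lambda G}{1+\lambda G}=\sum_{n\ge1}T_n(\lambda)z^{-n},\tag{6}$$

with $T_n(\lambda)=-\lambda\mathbf e^TS_\lambda^{n-1}\mathbf f$.

Fix an eigenvalue $\lambda=\lambda_k$, and let $x_t$ be the corresponding coordinate of $\widetilde{\mathbf w}_t-\mathbf w_*$. The coordinate of $\mathbf g_t$ is $\lambda x_t+\xi_t$, where the $\xi_t$ are martingale differences. By (3), $\mathbb E\xi_t^2\le2\tau\lambda L_t/B$, and (4) gives the reverse bound with $\tau_-$. Solving the recursion yields

$$x_t=-c_k\pi_t(\lambda)-\lambda^{-1}\sum_{s<t}T_{t-s}(\lambda)\xi_s,\qquad \pi_t=1-\sum_{n=1}^tT_n.\tag{7}$$

Consequently,

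$$0\le L_t-\frac12\sum_k\lambda_kc_k^2\pi_t(\lambda_k)^2\le\frac\tau B\sum_{s<t}L_s\sum_kT_{t-s}(\lambda_k)^2.\tag{8}$$

**Stability.** We call $r(\lambda)=\sum_{n\ge1}T_n(\lambda)^2$ the *noise profile*. In the notation of [YV] it is $\lambda^2R_\lambda$. An algorithm is *deterministically stable* if $S_\lambda$ is strictly stable for all $0<\lambda\le1$. It is *stable* if in addition
$$U'_\Sigma:=\frac\tau B\sum_kr(\lambda_k)<1.$$
These are the two stability conditions of [YV]. Under (4), the condition $\sum_kr(\lambda_k)\le B/\tau_-$ is necessary for a bounded loss with a nonzero target ([YV], Theorem 3). So for Gaussian data the second condition is the true one up to a factor of 2.

**Aggregated momentum.** A *ladder* is a number $\eta>0$ together with rates $\delta_0\ge\delta_1\ge\dots\ge\delta_M>0$. We associate with it $\alpha_0=\eta/\delta_0$ and the polygon

$$\Phi(\lambda)=\min\Big\{\frac{\eta\lambda}{\delta_M},\ \min_{0\le j<M}\Big(\delta_j+\frac{\eta\lambda}{\delta_j}\Big)\Big\}.\tag{9}$$

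One side passes through the origin, and the other $M$ are tangent to the parabola $2\sqrt{\eta\lambda}$. For $M=1$, this polygon reproduces the three spectral regions found in Section 6 of [YV].

The ladder also defines the algorithm

$$\mathbf u^{(j)}_{t+1}=(1-\delta_j)\mathbf u^{(j)}_t-\mathbf g_t\quad(1\le j\le M),\qquad \mathbf w_{t+1}=\mathbf w_t-\alpha_0\mathbf g_t+\eta\sum_{j=1}^M\mathbf u^{(j)}_{t+1},\tag{10}$$

with $\mathbf g_t$ evaluated at $\mathbf w_t$. This is the aggregated momentum of Lucas et al. (2019) with an added gradient step. It has the form (5), with gap $\delta_M$ and $\alpha_{\rm eff}=\eta\sum_{j=0}^M\delta_j^{-1}\asymp\eta/\delta_M$ whenever $\delta_0\le1$.

**Theorem 1** (Appendix B). *For each $M$ there is $\varepsilon\in(0,\frac12]$, with $1/\varepsilon\lesssim1$, such that the following statements hold for $0<\delta\le\varepsilon$.*

1. **[Lower bound]** *For every deterministically stable memory-$M$ algorithm with gap $\delta$, there is a ladder with $\delta_M=\delta$, $\eta\asymp\delta\alpha_{\rm eff}$ and $\delta_0,\alpha_0\lesssim1$ such that $r\gtrsim\Phi$ on $(0,1]$.*
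2. **[Upper bound]** *For every ladder with $\delta_0,\alpha_0\le\varepsilon$, algorithm (10) is deterministically stable and has $r\lesssim\Phi$ on $(0,1]$.*
3. **[Domination]** *For every algorithm as in part 1, there is a deterministically stable algorithm (10) with the same $M$ and with $\delta_M=\delta$, whose effective learning rate and noise profile satisfy*
$$\alpha'_{\rm eff}\gtrsim\alpha_{\rm eff},\qquad r'(\lambda)\le r(\lambda)\quad\text{for all }0<\lambda\le1.$$

The replacement in part 3 is stable for every spectrum and batch size for which the original algorithm is stable. Thus oscillating memory, couplings between velocities and look-ahead can improve $\alpha_{\rm eff}$ only by a constant factor.

The lower bound combines two facts. Deterministic stability keeps the profile above a parabola, whatever the memory size. Finite memory makes the profile a rational function with at most $M$ nonzero roots. We show that each root accounts for at most one tangent line in (9).

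## 4 The largest stable effective learning rate

Let $\alpha_M^*(\delta,B)$ be the supremum of $\alpha_{\rm eff}$ over all stable memory-$M$ algorithms with gap $\delta$. Define

$$\eta_M(\delta,B)=\min\big\{1,\ (B^{\nu\kappa_{M-1}}\delta)^{1/\kappa_M}\big\}.\tag{11}$$

**Theorem 2** (Appendix C). *Let $0<\delta\le\varepsilon$ and $B\ge1$.*

1. **[Any spectrum]** *We have $\alpha^*_M(\delta,B)\asymp\sup\eta/\delta$, where the supremum is over ladders satisfying*
$$\delta_M=\delta,\qquad \eta\le\delta_0\le1,\qquad \frac\tau B\sum_k\Phi(\lambda_k)\le1.$$
2. **[Power law]** *If $\lambda_k\asymp k^{-\nu}$ with $\nu>1$, then*
$$\alpha_M^*(\delta,B)\asymp\frac{\eta_M(\delta,B)}\delta.$$
*In particular, for fixed $B$ its order is $\delta^{1-\theta_M}$.*

For fixed $B$, an optimal ladder is $\delta_j\asymp\delta^{\kappa_j/\kappa_M}$ with $\alpha_0\asymp1$. For example, at $\nu=3$ the best powers of $1/\delta$ for $M=1,2,3$ are $\frac23,\frac67,\frac{14}{15}$.

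**Memory and batch size.** The full-batch value $\alpha_{\rm eff}\asymp1/\delta$ becomes available when $B$ reaches the order $\delta^{-1/(\nu\kappa_{M-1})}$. This threshold is $\delta^{-1/\nu}$ with one vector and $\delta^{-1/\nu^2}$ with two.

**How much memory is enough?** Let $\nu\ne2$, fix $B$, and put $\theta_\infty=\min(2,\nu)$. By (2), $\theta_\infty-\theta_M$ lies between two constant multiples of $e^{-M|\ln(\nu-1)|}$. Theorem 2 gives
$$\ln\alpha_M^*=(\theta_M-1)\ln(1/\delta)+O(M).$$
Hence $\lceil\ln\ln(1/\delta)/|\ln(\nu-1)|\rceil$ vectors reach $\delta^{1-\theta_\infty}$ up to a power of $\ln(1/\delta)$, and no smaller fixed fraction of this number does.

## 5 Loss of stationary algorithms at a finite horizon

The asymptotics in [YV] concern a fixed algorithm as $t\to\infty$. We now let the parameters depend on $t$, and we impose no condition on the gap. Put
$$\mu(t,B)=\frac1{t^2\eta_M(1/t,B)}=\max\big\{t^{-2},\ B^{-\nu\kappa_{M-1}/\kappa_M}\,t^{-\theta_M}\big\}.$$

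**Theorem 3** (Appendix D). *Assume (1), let $t\ge2$, and consider stable stationary memory-$M$ algorithms with weight decay allowed.*

1. **[Lower bound]** *Every such algorithm has $L_t\gtrsim\mu(t,B)^\zeta$.*
2. **[Attainment]** *If $\zeta<2$, one of them, with $\mathbf a=0$, has $L_t\lesssim\big(\mu(t,B)\ln^2t\big)^\zeta$.*
3. **[Arbitrary linear output]** *Assume also (4), and fix $M$, $B$ and $\iota>0$. There is $c>0$ such that for all large $t$, every such algorithm and all deterministic weights $o_s\in\mathbb R$,*
$$\mathbb EL\Big(-\sum_{s<t}o_s\mathbf g_s\Big)\ge c\,t^{-\zeta\theta_M-\iota}.$$

Part 3 covers the iterate $\mathbf w_t$ when $\mathbf a\ne0$, as well as any averaging or extrapolation of the trajectory. Both lower bounds hold for each individual problem satisfying the assumptions, even if its spectrum is known when the parameters are chosen.

## 6 Power-law schedules with accelerated rate

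A slowly varying ladder needs neither the horizon nor weight decay. Fix
$$0<\overline\delta\le1,\qquad 0\le\overline\alpha\le\overline\delta\,(1-1/\kappa_M).$$
For a constant $K\ge1$, define

$$\sigma_t=\frac K{t+K},\quad e_j=\min\{1,(1-\overline\alpha/\overline\delta)\kappa_j\},\quad \delta_{j,t}=\varepsilon\sigma_t^{\overline\delta e_j},\quad \eta_t=\alpha_0\delta_{0,t}.\tag{12}$$

At step $t$, run (10) with $\delta_{j,t}$ and $\eta_{t+1}$ in place of $\delta_j$ and $\eta$, keeping $\alpha_0$ constant. Since $e_M=1$, the momentary gap has order $t^{-\overline\delta}$ and the momentary effective learning rate has order $t^{\overline\alpha}$.

**Theorem 4** (Appendix E). *Assume (1). Let $K$ be sufficiently large in terms of $M$, and then let $\alpha_0>0$ be sufficiently small. For every batch size $B\ge1$,*
$$L_t=O\big(t^{-(1+\overline\alpha)\min(\zeta,\,2-1/\nu)}\big).$$
*This order is exact if $\zeta\le2-1/\nu$ or if (4) holds. The choice $\overline\delta=1$, $\overline\alpha=1-1/\kappa_M$ gives $1+\overline\alpha=\theta_M$.*

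For $M=1$, schedule (12) realizes the AM1 ansatz of [YV]. The theorem proves their predicted rate over the whole predicted range $\overline\alpha\le\overline\delta(1-1/\nu)$. This includes the endpoint $\overline\delta=1$, which their heuristic derivation does not reach.

The acceleration also persists in the noise-dominated phase. By comparison, the factor for corner algorithms tends to 1 as $\zeta\to2-1/\nu$.

## 7 Discussion

We have shown that the noise profile of a stationary memory-$M$ algorithm is limited by $M$ tangents to a parabola, and that aggregated momentum attains this limit. For power-law spectra, the best placement of the tangents gives the factor $\theta_M$.

The converse results use stationarity and stability on the whole interval $(0,1]$. They do not restrict arbitrary time-dependent or adaptive algorithms. In particular, we do not claim that (12) is optimal among all schedules with $M$ vectors. Within the stationary class, we have not determined the best constants or the exact power of the logarithm in Theorem 3.

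## Appendix A. Related work

**One momentum vector.** The two convergent phases of SGD were identified by Berthier et al. (2020) and studied with momentum by Velikanov et al. (2023). Jain et al. (2018) and Varre and Flammarion (2022) accelerated least squares SGD by combining a gradient step with a separately scaled momentum step. Ferbach et al. (2025) analyze a schedule of the AM1 type through simplified differential equations, whereas Theorem 4 treats the discrete algorithm.

Wang et al. (2026) find the stability limits of Polyak and Nesterov momentum. In our notation these are $\alpha_{\rm eff}\asymp\min(1/\delta,B)$ and $\alpha_{\rm eff}\asymp\min(1/\delta,B^\nu)$. Theorem 2 gives the limit over all algorithms of each memory size.

Wan and Fang (2026) obtain the factor $2-1/\nu$ with tail averaging and label noise. They use further memory for a low-rank preconditioner and prove a lower bound within their class. With boundedly many vectors, their factor remains $2-1/\nu$.

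**Several vectors.** Sums of momenta were proposed by Lucas et al. (2019). The idea of using many relaxation rates to accelerate SGD under (1) is due to Yarotsky (2025). That paper proves rates for infinite memory and tests finite-memory approximations numerically.

**Techniques.** Lemma 1 adapts the gain-margin argument of robust control; see Wu et al. (2024) for its use in deterministic optimization. Mohammadi et al. (2022) study a related trade-off between speed and additive noise for two-step methods. The polynomial equation in Lemma 2 is a classical device for computing stationary variances (cf. Åström, 1970). Adding cross terms to an energy, as in Lemma 4, is the standard hypocoercivity method (Villani, 2009). The Hankel estimate in Appendix D is a form of the inequality of Boyd and Doyle (1987). Regularization of order $\ln t/t$ is also used by Kahalé (2026).

## Appendix B. Proof of Theorem 1

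### B.1 Part 1 (lower bound)

Lemmas 1–3 concern any deterministically stable algorithm, with or without weight decay. Letting $\lambda\to0$ in (6) shows that $P$ has no roots in $|z|>1$. So $G$ is holomorphic there, and $G(\infty)=0$. Put
$$\widetilde r=\frac r{1+r}<1,\qquad \Gamma(s)=\max\Big\{|G(z)|:|z|\ge\frac{1+s}{1-s}\Big\}\quad(0<s<1).$$

**Lemma 1.** *If $0<\lambda\le1$ and $\lambda\Gamma(s)\ge1$, then $\widetilde r(\lambda)\ge s\sqrt{\lambda\Gamma(s)/3}$.*

*Proof.* On $|z|>1$ the function $1+\lambda G$ omits $(-\infty,0]$. Otherwise $1+\lambda'G$ would vanish there for some $\lambda'\in(0,\lambda]$, contradicting stability. Thus $F=\sqrt{1+\lambda G}$ has positive real part. The Schwarz–Pick inequality gives $|F'|\le2\operatorname{Re}F/(|z|^2-1)$. Hence $\frac{|z|-1}{|z|+1}|F(z)|$ is nondecreasing along every outward ray.

Follow the ray from a point where $|G|=\Gamma(s)$ to a point $z_1$ where $\lambda|G|=1$. Let $s_1=\frac{|z_1|-1}{|z_1|+1}\ge s$. Monotonicity gives $2s_1^2\ge s^2(\lambda\Gamma(s)-1)$, and so $3s_1^2\ge s^2\lambda\Gamma(s)$. By Cauchy–Schwarz,
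$$\frac14\le|T(z_1)|^2\le\frac{r(\lambda)}{|z_1|^2-1}=\frac{(1-s_1)^2}{4s_1}\,r(\lambda).$$
Therefore $r\ge s_1/(1-s_1)$, that is, $\widetilde r\ge s_1$. ∎

**Lemma 2.** *On $(0,1]$ we have $\widetilde r(\lambda)=\lambda^2N(\lambda)/J(\lambda)$, where $N$ and $J$ are real polynomials, $\deg N\le M$, $\deg J\le M+1$, and $J$ has no zeros in $(0,1]$.*

*Proof.* Consider the linear map
$$X\mapsto\chi(z)X(1/z)+\chi(1/z)X(z).$$
It sends real polynomials of degree at most $M+1$ to symmetric Laurent polynomials of degree at most $M+1$. Both spaces have dimension $M+2$.

The map is injective. Indeed, $X/\chi$ is holomorphic on $|z|\ge1$ and real at infinity, so it vanishes if its real part vanishes on the unit circle. The matrix of the map is affine in $\lambda$. Its determinant $\Delta(\lambda)$ therefore has degree at most $M+2$ and no zeros in $(0,1]$.

For $A=P$ or $A=Q$, let $X$ be the preimage of $A(z)A(1/z)$. On the unit circle, $|A/\chi|^2=2\operatorname{Re}(X/\chi)$. Since $\chi$ is monic, the mean of this function is twice the coefficient of $z^{M+1}$ in $X$. By Cramer's rule, it equals a polynomial in $\lambda$ of degree at most $M+1$, divided by $\Delta$.

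Now $T=\lambda Q/\chi$ and $1-T=P/\chi$. Parseval's identity gives $r=\lambda^2N/\Delta$ and $1+r=J/\Delta$, with $\deg J\le M+1$. Finally, $\lambda^2N=J-\Delta$ forces $\deg N\le M$. ∎

We will use the following inequality for polynomials $F(x)=\sum_iF_ix^i$ of degree at most $M+1$:

$$\sum_i|F_i|y^i\lesssim\max_{[y,2y]}|F|\qquad(y>0).\tag{13}$$

To prove it, rescale to $y=1$ and apply Lagrange interpolation at $M+2$ equally spaced points of $[1,2]$.

**Lemma 3.** *Suppose $\Gamma(s)\ge1/\mu\ge1$, and put $\eta=s^2/\mu$. Then there are rates $s=\delta_M\le\dots\le\delta_0\le\sqrt\eta\le\sqrt3$ such that $\eta\lesssim\delta_0$ and*
$$\widetilde r(\lambda)\gtrsim\min_{0\le j\le M}\Big(\delta_j+\frac{\eta\lambda}{\delta_j}\Big)\qquad(\mu\le\lambda\le1).$$

*Proof.* By Lemma 1, $\widetilde r(\lambda)\ge\sqrt{\eta\lambda/3}$ on $[\mu,1]$. In particular, $\eta\le3$ and $N\not\equiv0$.

List the moduli of the roots of $N$, adding copies of $\infty$ if needed to obtain $M$ numbers. Replace each number by the nearest point of $[\mu,1]$, and order the results as $\ell_0\ge\dots\ge\ell_{M-1}$. Set $\ell_M=\mu$ and $\delta_j=\sqrt{\eta\ell_j}$.

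Fix $\lambda\in[\mu,1]$. If some $\ell_j$ lies in $[\lambda/4,4\lambda]$, then
$$\delta_j+\eta\lambda/\delta_j\le\tfrac52\sqrt{\eta\lambda}\lesssim\widetilde r(\lambda),$$
as required. Otherwise let $j$ be the smallest index with $\ell_j<\lambda/4$. Put $I=[2\ell_j,\ell_{j-1}/2]$ if $j\ge1$, and $I=[2\ell_0,1]$ if $j=0$. In both cases $\lambda\in I\subset[\mu,1]$.

Each root of $N$ has modulus either at most half the left endpoint of $I$, or at least twice its right endpoint. Hence $|y^2N(y)|\asymp c_0y^p$ on $I$, for some $c_0>0$ and some integer $p$. If $j=0$, there are exactly $M$ roots and all are of the first kind, so $p=M+2$.

Define $g(y)=c_0^{-1}\sum_i|J_i|y^{i-p}$. Then $1/\widetilde r\lesssim g$ on $I$. Conversely, (13) gives

$$g(y)\lesssim\max_{[y,2y]}\frac1{\widetilde r}\lesssim(\eta y)^{-1/2}\qquad\text{whenever }[y,2y]\subset I.\tag{14}$$

Split $g=g_-+g_+$ into its negative and nonnegative powers. The powers are integers, so both $yg_-(y)$ and $-g_+(y)$ are nonincreasing. Applying (14) at $y=2\ell_j$, we get
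$$g_-(\lambda)\le\frac{2\ell_j}\lambda\,g(2\ell_j)\lesssim\frac{\delta_j}{\eta\lambda}\le\frac2{\delta_j+\eta\lambda/\delta_j}.$$
If $j=0$, then $g_+=0$ because $p>\deg J$. If $j\ge1$, applying (14) at $y=\ell_{j-1}/4$ gives
$$g_+(\lambda)\le g(\ell_{j-1}/4)\lesssim\frac1{\delta_{j-1}}\le\frac2{\delta_{j-1}+\eta\lambda/\delta_{j-1}}.$$
This proves the lower bound on $\widetilde r$. At $\lambda=1$ it implies $\eta/\delta_0\lesssim\widetilde r(1)<1$. ∎

**Completion of part 1.** Now let the algorithm have gap $\delta\le\frac12$. Then $P(z)=(z-1)\det(z-D)$ and
$$G(z)=\frac{\alpha-\mathbf b^T(z-D)^{-1}\mathbf c}{z-1}-\mathbf a^T(z-D)^{-1}\mathbf c.$$
Thus $\alpha_{\rm eff}=Q(1)/\det(1-D)$. This number is positive, since strict stability gives $\lambda Q(1)=\chi(1)>0$ and $\det(1-D)>0$.

Let $0<s\le\delta$ and $z\in[1+4s,1+8s]$. Then $z\ge\frac{1+s}{1-s}$, and $|z-d|\le9|1-d|$ for every eigenvalue $d$ of $D$. So $|P(z)|\lesssim s\det(1-D)$. By (13), $|Q(z)|\gtrsim Q(1)$ for some such $z$. Consequently there is a number $A\asymp\alpha_{\rm eff}$ with
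$$\Gamma(s)\ge A/s\qquad(0<s\le\delta).$$

Put $\eta=A\delta$ and $\mu=\delta/A$. For $\lambda\le\min(\mu,1)$, Lemma 1 with $s=A\lambda$ gives $\widetilde r(\lambda)\ge\eta\lambda/(\sqrt3\,\delta)$. If $\mu\le1$, Lemma 3 with $s=\delta$ supplies the ladder and the bound on $[\mu,1]$. If $\mu>1$, take all $\delta_j=\delta$, so that $\alpha_0=A<1$. ∎

### B.2 Part 2 (upper bound)

Fix a ladder and $\lambda\in(0,1]$. Put
$$a=\alpha_0\lambda,\qquad \omega=\sqrt{\eta\lambda}=\sqrt{a\delta_0},\qquad \gamma_j=\min(\delta_j,\omega^2/\delta_j),\qquad \gamma=\max_{0\le j\le M}\gamma_j.$$
In the variables $v_j=-\omega u^{(j)}/\lambda$, one noiseless step of (10) in this eigendirection is

$$v_j^+=(1-\delta_j)v_j+\omega x,\qquad x^+=(1-a)x-\omega V^+,\qquad V=\sum_{j=1}^Mv_j.\tag{15}$$

A superscript $+$ denotes a value after the step. Let $Y_0=-V$ and $Y_j=Mv_j-\sum_{i>j}v_i$ for $j\ge1$. Define

$$E=\Big(1-\frac a2\Big)x^2+\sum_{j=1}^M\Big(1-\frac{\delta_j}2\Big)v_j^2+\omega xV,\qquad W=E-\beta\sum_{j=0}^M\frac{\gamma_j}\omega\,xY_j.\tag{16}$$

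**Lemma 4.** *There are $\beta,\varepsilon\in(0,\frac12]$, depending only on $M$ and with $1/\varepsilon\lesssim1$, such that the following holds if $\delta_0,\alpha_0\le\varepsilon$. We have $\frac12(x^2+|v|^2)\le W\le2(x^2+|v|^2)$, and $d=W-W^+$ satisfies*

$$d\gtrsim\gamma x^2+\delta_M|v|^2,\qquad (x^+-x)^2\lesssim\Phi(\lambda)\,d.\tag{17}$$

*Proof.* Write
$$\mathcal D=ax^2+\sum_{j\ge1}\delta_j\big(v_j^2+(v_j^+)^2\big),\qquad Z=x^2+(V^+)^2.$$

*Energy.* Let a bar denote the mean of the old and new values. By (15), the increment of $(1-\frac a2)x+\frac\omega2V$ is $-a\bar x-\omega\bar V$. The increment of $(1-\frac{\delta_j}2)v_j+\frac\omega2x$ is $-\delta_j\bar v_j+\omega\bar x$. Multiplying these by $2\bar x$ and $2\bar v_j$ respectively and summing gives
$$E-E^+=2a\bar x^2+2\sum_{j\ge1}\delta_j\bar v_j^2.$$
From (15) we also have
$$|x|\le2|\bar x|+\omega|V^+|,\qquad |v_j|\le2|\bar v_j|+\omega|x|,\qquad |v_j^+|\le|v_j|+\omega|x|.$$
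Since $a,\omega,\delta_j\le\varepsilon$, we have $\delta_j\omega^2\le\varepsilon^2\gamma_j$ and $a\omega^2\le\varepsilon^2\gamma_0$. Therefore

$$\mathcal D\lesssim(E-E^+)+\varepsilon^2\gamma Z.\tag{18}$$

*Cross terms.* Set $v_0=v_0^+=0$ and
$$R_j=Mv_j^++\sum_{i\le j}v_i^+,\qquad F_j=M\delta_jv_j-\sum_{i>j}\delta_iv_i.$$
Then $Y_j^+=R_j-V^+$ and $Y_j^+-Y_j=m_j\omega x-F_j$, where $m_j=j$ for $j\ge1$ and $m_0=-M$. Hence
$$\frac{x^+Y_j^+-xY_j}\omega=m_jx^2-\frac{xF_j}\omega+\Big(V^++\frac{ax}\omega\Big)(V^+-R_j).$$
For $j\ge1$, Young's inequality bounds the right side below by
$$\tfrac12\big(Z-F_j^2/\omega^2-a^2x^2/\omega^2-R_j^2\big).$$
For $j=0$ the same bound holds after subtracting $(M+1)x^2$.

The ordering of the rates gives
$$\gamma_jR_j^2\le\delta_jR_j^2\lesssim\mathcal D,\qquad \frac{\gamma_jF_j^2}{\omega^2}\le\frac{F_j^2}{\delta_j}\lesssim\mathcal D,\qquad \frac{\gamma_ja^2x^2}{\omega^2}\le ax^2,\qquad \gamma_0x^2\le ax^2.$$
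So, for every $j$ and some $C_1\lesssim1$,

$$\frac{\gamma_j}\omega(x^+Y_j^+-xY_j)\ge\frac{\gamma_j}2Z-C_1\mathcal D.\tag{19}$$

*Conclusion.* Combine (18) and (19), choosing first $\beta$ and then $\varepsilon$ small, both with reciprocals $\lesssim1$. This gives
$$d\gtrsim\mathcal D+\gamma Z,$$
and hence the first inequality in (17). Since $\gamma_j\le\omega$, the same choice can ensure the two-sided bound on $W$.

Finally, $(x^+-x)^2\le2a^2x^2+2\omega^2(V^+)^2$. For the first term, $a^2x^2\le a\mathcal D$ and $a\le\Phi(\lambda)$. For the second, we have both
$$\omega^2(V^+)^2\le M\frac{\omega^2}{\delta_M}\mathcal D\qquad\text{and}\qquad \omega^2(V^+)^2\le\frac{\omega^2}{\gamma_j}\gamma Z\le\Big(\delta_j+\frac{\omega^2}{\delta_j}\Big)\gamma Z\quad\text{for every }j.$$
This proves the second inequality in (17). ∎

By Lemma 4, $d\gtrsim\gamma_MW$, so $S_\lambda$ is strictly stable. The trajectory of (15) from $(x,v)=(1,0)$ has $x_n=\pi_n(\lambda)$ and initial value $W\le1$. Summing (17) along it gives $r(\lambda)=\sum_n(\pi_n-\pi_{n-1})^2\lesssim\Phi(\lambda)$. ∎

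### B.3 Part 3 (domination)

Given a ladder with $\delta_M=\delta$ and a number $q\in(0,1]$, define the *shrunk* ladder by $\eta'=q^2\eta$ and $\delta_j'=\max(q\delta_j,\delta)$. Then

$$\delta_M'=\delta,\qquad \alpha_0'\le q\alpha_0,\qquad \Phi'\le q\Phi.\tag{20}$$

To check the last inequality, note that the line through the origin in (9) is multiplied by $q^2$. If $q\delta_j\ge\delta$, the $j$-th line is multiplied by $q$. Otherwise $\Phi'(\lambda)\le q^2\eta\lambda/\delta\le q\eta\lambda/\delta_j$.

Shrink the ladder from part 1. A suitable $q$ with $1/q\lesssim1$ gives $\delta_0',\alpha_0'\le\varepsilon$ and, by parts 1 and 2, $r'\le r$. Moreover, $\alpha'_{\rm eff}\ge q^2\eta/\delta\gtrsim\alpha_{\rm eff}$. ∎

## Appendix C. Proof of Theorem 2

**Part 1.** Given a stable algorithm, shrink its ladder from Theorem 1 until $\delta_0,\alpha_0\le1$ and $\Phi\le r$. The result is feasible for the supremum and has $\eta/\delta\gtrsim\alpha_{\rm eff}$.

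Conversely, shrink any feasible ladder until part 2 of Theorem 1 applies and gives $U'_\Sigma\le\frac12$. This requires only $1/q\lesssim1$, so the resulting algorithm has $\alpha_{\rm eff}\gtrsim\eta/\delta$.

**Part 2: construction.** The eigenvalue law implies, for all $y>0$,

$$\sum_k\min(1,\lambda_k/y)\lesssim y^{-1/\nu}\lesssim1+\#\{k:\lambda_k\ge y\}.\tag{21}$$

For any ladder, put $y_j=\delta_{j-1}\delta_j/\eta$. Then
$$\Phi(\lambda)\le2\alpha_0\lambda+2\sum_{j=1}^M\delta_{j-1}\min(1,\lambda/y_j).$$
Indeed, if $\delta_j\le\sqrt{\eta\lambda}\le\delta_{j-1}$, two adjacent lines of (9) give $\Phi\le2\min(\delta_{j-1},\eta\lambda/\delta_j)$. If $\sqrt{\eta\lambda}\ge\delta_0$, then $\Phi\le2\alpha_0\lambda$. If $\sqrt{\eta\lambda}\le\delta_M$, use the line through the origin. By (21),

$$\sum_k\Phi(\lambda_k)\lesssim\alpha_0+\sum_{j=1}^M\big(\eta\,\delta_{j-1}^{\nu-1}/\delta_j\big)^{1/\nu}.\tag{22}$$

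Choose a real $B_1\in[1,B]$ such that $\eta:=\eta_M(\delta,B)=(B_1^{\nu\kappa_{M-1}}\delta)^{1/\kappa_M}$. With $\kappa_{-1}=0$, set
$$\delta_j=B_1^{-\nu\kappa_{j-1}}\eta^{\kappa_j}.$$
This is a ladder with $\delta_0=\eta\le1$ and $\delta_M=\delta$. Since $\kappa_j=1+(\nu-1)\kappa_{j-1}$, every term of the last sum in (22) equals $B_1$. After shrinking with $1/q\lesssim1$, we obtain an algorithm (10) with

$$\delta_M=\delta,\qquad \delta_0,\alpha_0\le\varepsilon,\qquad \eta\gtrsim\eta_M(\delta,B),\qquad U'_\Sigma\le\tfrac12.\tag{23}$$

This proves the lower bound on $\alpha_M^*$.

**Part 2: converse.** We prove a stronger statement, which is also used in Appendix D.

**Lemma 5.** *Every stable memory-$M$ algorithm, with or without weight decay, satisfies $s^2\Gamma(s)\lesssim\eta_M(s,B)$ for $0<s\le\frac12$.*

*Proof.* Since $\eta_M(s,B)\ge s$, we may assume $\Gamma(s)\ge1$. Apply Lemma 3 with $\mu=1/\Gamma(s)$, so that $\eta=s^2\Gamma(s)\le3$.

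For $1\le j\le M$ we have $y_j\ge\mu$. If $\lambda\ge y_j$, every line $\delta_i+\eta\lambda/\delta_i$ is at least $\delta_{j-1}$: use its first term for $i<j$ and its second term for $i\ge j$. Stability therefore implies
$$\delta_{j-1}\,\#\{k:\lambda_k\ge y_j\}\lesssim B.$$
As $\delta_{j-1}\le\sqrt3$, (21) gives $\delta_{j-1}y_j^{-1/\nu}\le B_2$ for some $B_2\lesssim B$. Equivalently,
$$\delta_j\ge B_2^{-\nu}\eta\,\delta_{j-1}^{\nu-1}.$$
Iterating, and using $\delta_0\ge\eta/C_2$ with $1\le C_2\lesssim1$, we obtain
$$s=\delta_M\ge B_2^{-\nu\kappa_{M-1}}\,C_2^{-(\nu-1)^M}\,\eta^{\kappa_M}.$$
Take the $\kappa_M$-th root. Both $\kappa_{M-1}/\kappa_M$ and $(\nu-1)^M/\kappa_M$ are at most 1, so $\eta\lesssim(B^{\nu\kappa_{M-1}}s)^{1/\kappa_M}$. Together with $\eta\le3$, this proves the lemma. ∎

For an algorithm with gap $\delta$, Appendix B.1 showed that $\alpha_{\rm eff}\lesssim\delta\Gamma(\delta)$. Lemma 5 now gives $\alpha_{\rm eff}\lesssim\eta_M(\delta,B)/\delta$. ∎

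## Appendix D. Proof of Theorem 3

Write $\mu=\mu(t,B)$, so that $t^{-2}\le\mu\le1$.

**Part 1.** Let $\Gamma=\Gamma(1/t)$ and $R=\frac{t+1}{t-1}$. Then $R^t\le9$, and $\Gamma\lesssim1/\mu$ by Lemma 5. For complex $\lambda$ with $|\lambda|\Gamma\le\frac12$, the function $T$ is holomorphic on $|z|\ge R$ and bounded there by $2|\lambda|\Gamma$.

Consider the Hankel matrix $\big(T_{i+j-1}R^{-(i+j-1)}\big)_{i,j\ge1}$. It is a block of the operator of multiplication by $T$ on the circle $|z|=R$, so its norm is at most $2|\lambda|\Gamma$. Its rank is at most $M+1$, by the formula for $T_n$. Its trace norm bounds the absolute sum of its diagonal, and also that of its first superdiagonal. Thus
$$\sum_{n\le t}|T_n(\lambda)|\le R^t\sum_n|T_n(\lambda)|R^{-n}\le36(M+1)|\lambda|\Gamma.$$
So there is $\mu_1\asymp\mu$, with $\mu_1\le1$ and independent of the algorithm, such that

$$\sum_{n\le t}|T_n(\lambda)|\le\tfrac12\qquad\text{for all complex }|\lambda|\le\mu_1.\tag{24}$$

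Hence $\pi_s(\lambda_k)\ge\frac12$ whenever $s\le t$ and $\lambda_k\le\mu_1$. By (8) and (1), $L_s\gtrsim\mu^\zeta$ for all $s\le t$.

**Part 2.** Dyadic summation in (1) gives, for $0<\zeta'\le\zeta$ with $\zeta'<2$ and all $y>0$,

$$\sum_k\lambda_kc_k^2\min(1,y/\lambda_k)^2\lesssim y^{\zeta'}.\tag{25}$$

Take algorithm (23), and let $G$, $T_n$ and $r$ refer to it. Add weight decay $\varrho=1-\delta$. This replaces $S_\lambda$ by $\varrho S_\lambda$ and $T_n$ by $\varrho^nT_n$, so it preserves stability. The new signal factor is
$$\pi_s(\lambda)=\frac1{1+\lambda G(1/\varrho)}+\sum_{n>s}\varrho^nT_n(\lambda),\qquad G(z)=\frac1{z-1}\Big(\alpha_0+\sum_{j=1}^M\frac{\eta z}{z-1+\delta_j}\Big).$$
The term $j=M$ gives $G(1/\varrho)\ge\eta/(4\delta^2)$. The square of the tail sum is at most $r(\lambda)\varrho^{2s}/\delta$, and $r\lesssim\Phi\le1$. By (25),
$$\sum_k\lambda_kc_k^2\pi_s(\lambda_k)^2\le X+Y\varrho^{2s},\qquad X\lesssim(\delta^2/\eta)^\zeta,\quad Y\lesssim1/\delta.$$
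Put $U_n=\frac\tau B\sum_kT_n(\lambda_k)^2$, so that $\sum_nU_n\le\frac12$. Inequality (8) becomes
$$L_s\le\tfrac12(X+Y\varrho^{2s})+\sum_{n=1}^s\varrho^{2n}U_nL_{s-n}.$$
By induction, $L_s\le X+Y\varrho^{2s}$.

Choose $\delta=3\ln t/t$ if this is at most $\varepsilon$. Since $\eta_M$ is nondecreasing in $\delta$, we have $\delta^2/\eta\lesssim\mu\ln^2t$. Also $\varrho^{2t}/\delta\le t^{-5}\le\mu^\zeta$, and the claim follows. Otherwise $t\lesssim1$, and $\delta=\varepsilon$ suffices.

**Part 3.** Here constants may also depend on $B$, $\tau_-$ and $\iota$. Let $\widehat{\mathbf w}=-\sum_{s<t}o_s\mathbf g_s$. By (7), the $k$-th coordinate of $\widehat{\mathbf w}-\mathbf w_*$ is $-c_k\widehat\pi(\lambda_k)-\sum_sH_s(\lambda_k)\xi_s$, where
$$\widehat\pi(\lambda)=1-\lambda\sum_{s<t}o_s\pi_s(\lambda),\qquad H_s(\lambda)=o_s-\sum_{s<n<t}o_nT_{n-s}(\lambda).$$
By (24) and Young's convolution inequality, $\|H(\lambda)\|_2\ge\|o\|_2/2$ for $|\lambda|\le\mu_1$.

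By (1), some eigenvalue below $\mu_1$ has order $\mu$. Applying (4) and the bound $L_s\gtrsim\mu^\zeta$ in its direction gives
$$\mathbb EL(\widehat{\mathbf w})\gtrsim\mu^{2+\zeta}\|o\|_2^2.$$
We may therefore assume $\|o\|_2^2\le\mu^{-2-\zeta}$. Then (24) gives $|\widehat\pi|\le t^p$ on the disc $|\lambda|\le\mu_1$, with $p$ depending only on $\zeta$.

Set $y=\mu_1t^{-\iota/\zeta}$ and fix an integer $m>p\zeta/\iota$. By Cauchy's estimates, $\widehat\pi$ differs on $[0,y]$ from its Taylor polynomial of degree $m-1$ by at most $2t^{p-m\iota/\zeta}=o(1)$.

By (1), there is a fixed $q\in(0,1)$ such that each interval
$$I_i=[q^{2i+1}y,\ q^{2i}y],\qquad 0\le i<m,$$
satisfies $\sum_{\lambda_k\in I_i}\lambda_kc_k^2\gtrsim y^\zeta$. Let $z_i$ minimize $|\widehat\pi|$ on $I_i$. These nodes are separated by a fixed multiple of $y$. Lagrange interpolation of the Taylor polynomial therefore gives
$$1=\widehat\pi(0)\le C(m,q)\big(\max_i|\widehat\pi(z_i)|+o(1)\big).$$
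For large $t$, it follows that $|\widehat\pi|$ is bounded below by a positive constant on a whole interval $I_i$. Thus $\mathbb EL(\widehat{\mathbf w})\gtrsim y^\zeta\gtrsim t^{-\zeta\theta_M-\iota}$. ∎

## Appendix E. Proof of Theorem 4

Assume $\alpha_0\le\varepsilon$, and put
$$\theta=1+\overline\alpha,\quad \zeta'=\min(\zeta,2-1/\nu),\quad A_s=\frac{\eta_s}{\delta_{M,s}}=\alpha_0\sigma_s^{-\overline\alpha},\quad \mu_s=\frac{\sigma_s}{A_s}=\frac{\sigma_s^\theta}{\alpha_0}.$$
The constants in $\lesssim$ will not depend on $K$ or $\alpha_0$. We will use
$$\sigma_s/\sigma_{s-1}=1-\sigma_s/K,\qquad \delta_{M,s}\ge\varepsilon\sigma_s.$$

The identity $(2-\nu)\kappa_M=1-(\nu-1)^{M+1}$ gives $e_0\ge1/\kappa_M>2-\nu$ and $\theta\le\theta_M<\min(2,\nu)$. It follows that $e_j\le e_0+(\nu-1)e_{j-1}$, whether $e_{j-1}$ equals $e_0\kappa_{j-1}$ or 1. Let $\Phi_s$ be the polygon of the ladder at time $s$. Then (22) gives

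$$\sum_k\Phi_s(\lambda_k)\lesssim\alpha_0^{1/\nu}\qquad\text{for all }s.\tag{26}$$

**The backward recursion.** Fix $t$ and $\lambda\in(0,1]$. Start from $p_t=1$ and $y_{j,t}=0$, and for $s=t,\dots,1$ define

$$y_{j,s-1}=(1-\delta_{j,s})y_{j,s}+\eta_sp_s,\quad h_{s-1}=\alpha_0p_s+\sum_{j=1}^My_{j,s-1},\quad p_{s-1}=p_s-\lambda h_{s-1}.\tag{27}$$

Substituting (10) shows that $p_sx_s+\sum_j(1-\delta_{j,s})y_{j,s}u_s^{(j)}$ changes by $-h_{s-1}\xi_{s-1}$ between times $s-1$ and $s$. Hence $x_t=p_0x_0-\sum_{s<t}h_s\xi_s$, and

$$L_t\le\frac12\sum_k\lambda_kc_k^2p_0(\lambda_k)^2+\frac\tau B\sum_{s=1}^tL_{s-1}\sum_k\lambda_k^2h_{s-1}(\lambda_k)^2.\tag{28}$$

In the variables $x=p$ and $v_j=\lambda y_j/\sqrt{\eta_s\lambda}$, step (27) is exactly (15) for the ladder at time $s$. Let $W^{(s)}(p,y)$ be the corresponding form (16), and let $d_s$ be its decrease in this step. Define $\mathcal W_s=W^{(s+1)}(p_s,y_s)$. Then $\mathcal W_t\le1$ and
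$$\mathcal W_{s-1}=W^{(s)}(p_s,y_s)-d_s.$$

**Slow variation.** The coefficient of $p^2$ in $W^{(s)}$ does not depend on $s$. The remaining terms are constant multiples of $v_i^2$, $\delta_iv_i^2$, $\omega pv_i$ and $(\gamma_j/\omega)pv_i$. At fixed $(p,y)$, each changes by a relative amount $O(\sigma_s/K)$ when $s$ increases by 1.

Using $\omega^2\le\gamma_0$, $\delta_M\gamma\le\omega^2$ and (17), with all parameters taken at time $s$, we get
$$|W^{(s)}(p_s,y_s)-\mathcal W_s|\lesssim\frac{\sigma_s}K\Big(|v|^2+\frac{\gamma^2}{\omega^2}p_s^2\Big)\le\frac{\delta_M|v|^2+\gamma p_s^2}{\varepsilon K}\lesssim\frac{d_s}K.$$
For large $K$, therefore, $\mathcal W_s-\mathcal W_{s-1}\ge d_s/2\ge0$. By (17),

$$\lambda^2h_{s-1}^2\lesssim\Phi_s(\lambda)(\mathcal W_s-\mathcal W_{s-1}).\tag{29}$$

**Decay estimates.** If $\lambda\ge\mu_s$, then $\gamma_M=\min(\delta_{M,s},A_s\lambda)\ge\varepsilon\sigma_s$, so $d_s\gtrsim\sigma_s\mathcal W_s$. For large $K$, Bernoulli's inequality then gives
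$$\mathcal W_{s-1}\le(1-8\sigma_s/K)\mathcal W_s\le(\mu_s/\mu_{s-1})^4\,\mathcal W_s.$$
For $\lambda<\mu_s$ we use only $\mathcal W_{s-1}\le\mathcal W_s$. Backward induction yields

$$\tfrac12p_s^2\le\mathcal W_s\le\psi_s^2,\qquad \psi_s:=\min\Big\{1,\frac{\mu_t}{\min(\lambda,\mu_s)}\Big\}^2.\tag{30}$$

We next show that $|y_{j,s}|\le3A_s\psi_s$. This holds at $s=t$. If it holds at $s$, then (27), (30) and $\eta_s=\delta_{M,s}A_s$ give
$$|y_{j,s-1}|\le3(1-\delta_{M,s}/2)A_s\psi_s.$$
On the other hand, if $\varepsilon K\ge10$,
$$\frac{A_{s-1}\psi_{s-1}}{A_s\psi_s}\ge(1-\sigma_s/K)^{\overline\alpha+2\theta}\ge1-\frac{5\sigma_s}K\ge1-\frac{\delta_{M,s}}2.$$
This closes the induction, and also proves

$$|h_{s-1}|\lesssim A_s\psi_s.\tag{31}$$

**The weighted noise sum.** We claim that

$$\sum_{s=1}^t\Big(\frac{\mu_s}{\mu_t}\Big)^{\zeta'}\sum_k\lambda_k^2h_{s-1}(\lambda_k)^2\lesssim\alpha_0^{1/\nu}\Big(1+\frac K{1-\theta_M/\nu}\Big).\tag{32}$$

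First consider the terms with $\lambda_k\ge\mu_s$. Group the times into blocks $2^n\le\mu_s/\mu_t<2^{n+1}$. Within a block, $\sigma_s$ varies by a factor of at most 2, and hence so does $\Phi_s$. For fixed $k$, the times in a block with $\mu_s\le\lambda_k$ form an interval. By (30), the differences $\mathcal W_s-\mathcal W_{s-1}$ sum over this interval to at most $2^{-4n}$. By (29) and (26), these terms contribute
$$\lesssim\alpha_0^{1/\nu}\sum_{n\ge0}2^{(n+1)\zeta'-4n}\lesssim\alpha_0^{1/\nu}.$$

Now consider the terms with $\lambda_k<\mu_s$. By (31) and (21),
$$\sum_{k:\lambda_k<\mu_s}\lambda_k^2h_{s-1}(\lambda_k)^2\lesssim A_s^2\mu_t^2\sum_k\min(1,\lambda_k/\mu_t)\lesssim A_s^2\mu_t^{2-1/\nu}.$$
Their contribution to (32) is therefore at most a constant times
$$\sum_{s=1}^t\sigma_s^2\mu_s^{-1/\nu}\Big(\frac{\mu_t}{\mu_s}\Big)^{2-1/\nu-\zeta'}\le\alpha_0^{1/\nu}\sum_{s\ge1}\sigma_s^{2-\theta/\nu}\le\frac{\alpha_0^{1/\nu}K}{1-\theta_M/\nu}.$$
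This proves (32).

**Upper bound.** Since $\mu_0\ge1$, (30) and (25) bound the first term of (28) by $C_3\mu_t^{\zeta'}$ for some $C_3\lesssim1$. Also $\mu_{s-1}\le4\mu_s$. Choose $\alpha_0$ so small that (28) and (32) give, for every $B\ge1$,
$$\frac{L_t}{\mu_t^{\zeta'}}\le C_3+\frac12\max_{s<t}\frac{L_s}{\mu_s^{\zeta'}}.$$
By induction, $L_t\le2C_3\mu_t^{\zeta'}=O(t^{-\theta\zeta'})$.

**Exactness.** By (31), $|1-p_s|\lesssim\lambda tA_t\le K\lambda/\mu_t$ for all $s\le t$. So there is $c>0$, independent of $t$, such that all $p_s\ge\frac12$ whenever $\lambda\le c\mu_t$. For large $t$, the first term of (28), which is a lower bound for $L_t$, is then at least a constant times $\mu_t^\zeta$.

For the same $\lambda$, (27) gives $y_{j,s}\ge0$ and $h_0\ge\alpha_0/2$. Under (4), the noise $\xi_0$ alone then contributes to $L_t$ at least
$$\frac{\tau_-\alpha_0^2L_0}{4B}\sum_{k:\lambda_k\le c\mu_t}\lambda_k^2.$$
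By (1), this has order $\mu_t^{2-1/\nu}$, which completes the proof. ∎
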